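# Exponential Lower Bounds for the Smoothed Hypergradient in Lower-Level Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Chang and Gu (2024) treat lower-level constraints in bilevel optimization by averaging the Jacobian of the projection over a ball of radius $\delta$. They state that $\tilde O(d_2^2\epsilon^{-4})$ iterations reduce the norm of the resulting smoothed hypergradient to $\epsilon$, where $d_2$ is the lower-level dimension. We show that, under their assumptions, no algorithm achieves this with polynomially many queries. For every sufficiently small $\delta$, we construct a convex set on which the error of the smoothed hypergradient can be made exactly any $C^2$-bounded vector field. The lower level has condition number one, and the problem constants do not depend on $\delta$. With $n\ge30$ upper-level variables, $d_2=20n$, and $\delta$ below an inverse polynomial in $n$, the randomized query complexity is $(\delta\epsilon)^{-\Theta(n)}$ for all $\epsilon\le1$. Exhaustive search is therefore optimal up to a constant in the exponent. For a quadratic lower level on the nonnegative orthant, we prove an $\epsilon^{-\Omega(n)}$ bound in dimension $O(n\log(1/\delta))$, for $\epsilon$ below an inverse polynomial in the dimension. We also show that the smoothed hypergradient alone does not suffice to locate a $(\delta,\epsilon)$-stationary point.

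## 1. Introduction

Bilevel optimization models tasks such as hyper-parameter selection and meta-learning, in which a decision is judged by the solution of a second problem. In lower-level constrained bilevel optimization (LCBO), the second problem is posed on a closed convex set $\mathcal Y\subseteq\mathbb R^{d_2}$:

$$
\min_{x\in\mathbb R^{d_1}}F(x)=f(x,y^*(x))\qquad\text{s.t.}\qquad y^*(x)=\arg\min_{y\in\mathcal Y}g(x,y).\tag{1}
$$

The constraint can make $F$ nonsmooth even when $g$ is strongly convex in $y$.

Several methods address this difficulty. Blondel et al. (2022) differentiate the projected-gradient fixed-point equation where the projection is differentiable. Kornowski et al. (2024) find Goldstein stationary points of $F$ at a polynomial rate under linear constraints. For general convex sets, Shi et al. (2024) replace the Jacobian of the projection by its average over a $\delta$-ball. We denote the resulting vector field by $V_\delta$. Their double momentum method, DMLCBO, follows an estimate of $V_\delta$, and their analysis certifies stationarity by bounding $\|V_\delta\|$. That analysis presupposes that $V_\delta$ is the gradient of a function.

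The closest negative results concern other substitutes for the gradient. Bolte et al. (2021) exhibit cycles and Lorenz-like dynamics for implicit differentiation when its invertibility condition fails. Gygax and Zenke (2024) give examples of surrogate gradients in neural networks that have the wrong sign or nonzero integrals around loops. Neither example gives a query lower bound. They also leave room for a positive result on $V_\delta$: its linear system can be well conditioned, and its error might vanish as $\delta\to0$.

Exponential lower bounds are known for Brouwer fixed points (Hirsch et al., 1989; Chen and Teng, 2007; Babichenko, 2016; Rubinstein, 2016) and for min-max optimization (Daskalakis et al., 2021; Bernasconi et al., 2026). For Goldstein stationarity they hold against deterministic methods (Kornowski, 2026), while randomized methods have polynomial complexity (Zhang et al., 2020). We show that making $V_\delta$ small behaves like the fixed-point problem, even for randomized methods. Table 1 summarizes the comparison.

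**Table 1.** Query bounds for LCBO. The last two rows require $n\ge30$ and $\delta$ sufficiently small.

| Result | Target | Setting | Queries |
|---|---|---|---|
| Kornowski et al. (2024) | Goldstein point of $F$ | Regular linear inequalities | $\tilde O(d_1\delta^{-1}\epsilon^{-3})$ |
| Shi et al. (2024) | $\lVert V_\delta\rVert\le\epsilon$ | Convex set; a potential is presupposed | $\tilde O(d_2^2\epsilon^{-4})$, as stated |
| Theorem 4.2 | $\lVert V_\delta\rVert\le\epsilon\le1$ | Convex set; $d_1=n$, $d_2=20n$, $\min\{\delta,\epsilon\}\le(Cn)^{-12}$ | $(\delta\epsilon)^{-\Theta(n)}$ |
| Theorem 4.4 | $\lVert V_\delta\rVert\le\epsilon$ | Orthant; $d_1,d_2=\Theta(n\log\frac1\delta)$, $\epsilon\le(Cd_2)^{-12}$ | $\epsilon^{-\Omega(n)}$ |

Our contributions are the following.

1. We prescribe the objective and its smoothed hypergradient separately. For small $\delta$, any $F$ with Lipschitz gradient and any $C^2$-bounded field $U$ are realized with $V_\delta=\nabla F+U$. The constraint set depends on $\delta$, but the regularity constants do not (Theorem 3.3).
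2. We give instances with $d_2=5$ that share one constant field $V_\delta$ and have different stationary points (Theorem 3.5).
3. In the range shown in Table 1, we determine the query complexity of making $V_\delta$ small, up to a constant in the exponent (Theorem 4.2).
4. For inverse-polynomial accuracy, we extend the exponential lower bound to nonnegativity constraints, at the cost of a factor $\log(1/\delta)$ in the dimension (Theorem 4.4).

## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced norms of linear and bilinear maps. The symbols $D$, $\mathrm{co}$, $\odot$ and $P_{\mathcal Y}$ denote the derivative, the convex hull, the entrywise product and the projection onto $\mathcal Y$. We put $a_+=\max\{a,0\}$ and identify $\mathbb C$ with $\mathbb R^2$. The letter $C$ denotes a sufficiently large absolute constant, and $C_B$ a constant that depends only on $B$.

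### 2.1. Lower-level Constrained Bilevel Optimization

We use Assumptions 2.1 and 2.2 of Shi et al. (2024), with a common bound on the constants.

**Assumption 2.1.** An instance is *$B$-regular* if the following hold on $\mathbb R^{d_1}\times\mathbb R^{d_2}$.

1. The gradient $\nabla f$ is $B$-Lipschitz, and $\|\nabla_yf\|\le B$.
2. The function $g$ is $C^2$ and $1$-strongly convex in $y$. The matrices $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ have norm at most $B$ and are $B$-Lipschitz.

An algorithm knows $\mathcal Y$ and may use randomness and unlimited computation. A *query* at $(x,y)$ returns the germs of $f$ and $g$ there, and hence their values and all existing derivatives. A task *needs more than $k$ queries* on a class if every algorithm making at most $k$ queries succeeds with probability at most $1/10$ on some instance of the class.

### 2.2. Review of the Smoothed Hypergradient

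Fix a step size $\eta>0$ and put $z^*=y^*-\eta\nabla_yg(x,y^*)$, so that $y^*=P_{\mathcal Y}(z^*)$. For a symmetric matrix $0\preceq H\preceq I$, define

$$
\mathcal G(x,H)=\nabla_xf-\eta\nabla_{xy}^2g\;H\big[I-(I-\eta\nabla_{yy}^2g)H\big]^{-1}\nabla_yf,
$$

with all derivatives taken at $(x,y^*(x))$.

Let $P_\delta(z)=\mathbb E P_{\mathcal Y}(z+\xi)$, where $\xi$ is uniform on the ball of radius $\delta$. The projection is the $1$-Lipschitz gradient of a convex function. Hence $P_\delta$ is $C^1$, and its Jacobian is symmetric with spectrum in $[0,1]$. The *smoothed hypergradient* is

$$
V_\delta(x)=\mathcal G\big(x,DP_\delta(z^*)\big).
$$

Shi et al. write $\nabla F_\delta$ for this field. They use it to certify the following property.

**Definition 2.2** (Shi et al., 2024)**.** Let $\partial_\delta P_{\mathcal Y}(z)$ be the convex hull of the Clarke Jacobians of $P_{\mathcal Y}$ on the $\delta$-ball about $z$. A point $x$ is *$(\delta,\epsilon)$-stationary* if $\|\mathcal G(x,H)\|\le\epsilon$ for some $H\in\partial_\delta P_{\mathcal Y}(z^*)$.

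Our instances all have the form $\eta g(x,y)=\frac12y^\top(I-S)y-\langle b(x),y\rangle$, with $S$ symmetric and $\|S\|\le1/2$. Then $y^*$ is the unique solution of the first two equations below, and

$$
z^*=Sy^*+b(x),\qquad y^*=P_{\mathcal Y}(z^*),\qquad \mathcal G(x,H)=\nabla_xf+Db^\top H(I-SH)^{-1}\nabla_yf.\tag{2}
$$

**Lemma 2.3.** *Let $d_2\ge5$ and $s=\delta/\sqrt{d_2+2}$. Each coordinate of $\xi$ has variance $s^2$. Its density is at most $1/s$ everywhere and at least $1/(11s)$ on $[-s,s]$.*

All proofs are given in the Appendix.

## 3. Proposed Construction

In this section and in Theorem 4.2, we assume

$$
q:=1-\eta\in(0,1/2],\qquad \delta^2\le c_0q,\qquad c_0:=10^{-10}.\tag{3}
$$

For $\eta=1/2$, the regularity constants below are independent of both $\delta$ and the dimension. We have not optimized the numerical constants.

### 3.1. A Twisted Constraint Set

Put $r=s/40$ and $N=\lfloor1/(10s)\rfloor$. Define

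$$
K=\mathrm{co}\big\{(e^{\mathrm i\theta},\ \tau e^{\mathrm iN\theta},\ \tau):\ \theta\in\mathbb R,\ 0\le\tau\le r\big\}\subset\mathbb C\times\mathbb C\times\mathbb R=\mathbb R^5.
$$

This is the convex hull of a thin ribbon that twists $N$ times around a circle. It is related to the hulls of moment curves studied by Smilansky (1985).

We take $\mathcal Y=K^m$, so $d_2=5m$. The map $P_\delta$ acts on each block by the same map $\bar P:\mathbb R^5\to\mathbb R^5$. For $\zeta\ge0$, set

$$
z_\zeta=(2,0,-\zeta),\quad o=(1,0,0),\quad\iota=(\mathrm i,0,0),\quad H_\zeta=D\bar P(z_\zeta),\quad\phi(h)=\frac h{1-qh}.
$$

The error that smoothing causes in the tangent direction $\iota$ is measured by

$$
\beta(\zeta)=(2-q)\langle\iota,\phi(H_\zeta)\iota\rangle-1.
$$

**Lemma 3.1.** *Under (3), $P_K(z_\zeta)=o$ and $|\beta(\zeta)|\le4q$ for all $\zeta\ge0$. Moreover, $\beta(0)\ge c_0q$ and $\beta(2\delta)\le0$.*

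The lower bound on $\beta(0)$ does not depend on $\delta$. Smoothing displaces the projection by only $\Theta(s)$, but the displacement rotates at rate $N=\Theta(1/s)$ along the circle. Its derivative therefore has constant size, and the strict convexity of $\phi$ converts it into a bias. Raising $\zeta$ to $2\delta$ switches this effect off.

### 3.2. Prescribing the Smoothed Hypergradient

**Proposition 3.2.** *Assume (3). Let $F:\mathbb R^n\to\mathbb R$ have a $B$-Lipschitz gradient. Let $\theta,\zeta,w:\mathbb R^n\to\mathbb R^m$ be $C^2$, with $\zeta\ge0$. Suppose that $qw$, and the first two derivatives of $\theta$, $\zeta$ and $qw$, have norm at most $B$. Then there is a $(C_B/q)$-regular instance with $\mathcal Y=K^m$, $\nabla_{yy}^2g=I$, objective $F$, and*

$$
V_\delta(x)=\nabla F(x)+\sum_{j=1}^mw_j(x)\,\beta(\zeta_j(x))\,\nabla\theta_j(x).\tag{4}
$$

*The germs of $f,g$ at $(x,y)$ are determined by those of $F,\theta,\zeta,w$ at $x$.*

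**Theorem 3.3.** *Assume (3). Let $F:\mathbb R^n\to\mathbb R$ have a $B$-Lipschitz gradient, and let $U:\mathbb R^n\to\mathbb R^n$ be $C^2$ with $\|U\|,\|DU\|,\|D^2U\|\le B$. There is a $(C_B/q)$-regular instance with $\mathcal Y=K^n$ and $\nabla_{yy}^2g=I$ such that, for all $x$,*

$$
f(x,y^*(x))=F(x),\qquad V_\delta(x)=\nabla F(x)+U(x).
$$

**Remark 3.4.** In the plane, take $F=\frac12\|x\|^2$ and $U=\chi(\|x\|)(x^\perp-2x)$. Here $\chi$ is smooth and nonincreasing, equals $1$ near $0$, vanishes beyond $2$, and equals $1/2$ only at $1$. Along $\dot x=-V_\delta(x)$, the radius satisfies $\dot\varrho=\varrho(2\chi(\varrho)-1)$. Every nonzero trajectory approaches the unit circle and rotates forever. Thus the potential used in Appendix K.1 of Shi et al. (2024) need not exist, however small $\delta$ is.

The field can also lose all information about stationarity in the sense of Definition 2.2.

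**Theorem 3.5.** *Assume (3) and $n\ge2$. Let $F:\mathbb R^n\to\mathbb R$ be $C^2$ with $\|\nabla F\|,\|\nabla^2F\|\le1$. There is a $(C/q)$-regular instance with $\mathcal Y=K$, $\nabla^2_{yy}g=I$ and objective $F$ such that:*

1. *$V_\delta$ is identically the first basis vector $\mathbf e_1$;*
2. *every critical point of $F$ is $(\delta,0)$-stationary;*
3. *for $\epsilon\le1/2$, every $(\delta,\epsilon)$-stationary point satisfies $\|(\partial_2F,\dots,\partial_nF)\|\le4\epsilon$.*

*Consequently, a procedure given only the entire field $V_\delta$ finds a $(\delta,\epsilon)$-stationary point with worst-case probability at most $4\epsilon$, even when $F$ is bounded and attains its minimum.*

## 4. Complexity Analysis

We now allow full queries to $f$ and $g$, and consider instances on which $V_\delta$ has an exact zero. We need a smooth form of the Brouwer lower bound. It follows the hidden-path method of Hirsch et al. (1989), Babichenko (2016) and Rubinstein (2016). We prove it in order to have the required derivative bounds.

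**Lemma 4.1.** *Let $n\ge30$ and $L\ge Cn$. There is a random smooth map $W:\mathbb R^n\to\mathbb R^n$ with*

$$
\|W(x)-x\|\le1,\qquad\|DW\|\le L^3,\qquad\|D^2W\|\le L^7,
$$

*such that any algorithm querying at most $L^{n/7}$ germs of $W$ finds a point with $\|W(x)\|\le L^{-2}$ with probability at most $1/10$.*

Theorem 3.3 transfers this bound to small $\epsilon$. To reach constant $\epsilon$, we let $W$ operate the switches $\zeta_j$. Each switch moves by only $2\delta$, so it can vary rapidly in $x$ without harming the regularity of $g$.

**Theorem 4.2.** *There are absolute constants $B,C$ with the following property. Assume (3), $n\ge30$, $0<\epsilon\le1$ and $\min\{\delta,\epsilon\}\le(Cn)^{-12}$. Consider the $(B/q)$-regular instances with*

$$
d_1=n,\qquad d_2=20n,\qquad\nabla_{yy}^2g=I,\qquad F(x)=\tfrac12\|x\|^2.
$$

*On each of them, $V_\delta$ has a zero. Finding $x$ with $\|V_\delta(x)\|\le\epsilon$ needs more than*

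$$
\min\{\delta,\epsilon\}^{-n/84}\ \ge\ (\delta\epsilon)^{-n/168}
$$

*queries. A deterministic algorithm finds such a point with $(\delta\epsilon)^{-O(n)}$ queries.*

**Remark 4.3.** The choice $q=1/(7\sqrt{d_2})$ lies in the step-size range of Theorem 4.1 of Shi et al. (2024), and gives regularity constants $O(\sqrt{d_2})$. An iteration of DMLCBO costs $O(1)$ queries in our model. Their polynomial bound for reaching $\mathbb E\|V_\delta\|\le\epsilon$ therefore cannot hold under the stated assumptions. It cannot be restored by changing the algorithm or by allowing further polynomial factors in $d_1,d_2,1/\delta$ and $1/\epsilon$.

The set $K$ is adapted to $\delta$. The next result uses only nonnegativity constraints. The fine scale is produced by $O(\log(1/\delta))$ extra variables per coordinate, which repeatedly fold an interval.

**Theorem 4.4.** *There are absolute constants $B,C$ with the following property. Let $\eta=1/2$, $0<\delta\le10^{-5}$ and $n\ge30$. There are dimensions $d_1,d_2=\Theta(n\log(1/\delta))$ and a quadratic $g$ with $I\preceq\nabla^2_{yy}g\preceq3I$ such that, for $\mathcal Y=\mathbb R_+^{d_2}$ and $0<\epsilon\le(Cd_2)^{-12}$, finding $x$ with $\|V_\delta(x)\|\le\epsilon$ needs more than $\epsilon^{-n/84}$ queries. This holds on $B$-regular instances with this $g$, for which $F$ is bounded below and $V_\delta$ has a zero.*

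For example, $\delta=2^{-n}$ gives an $n^{\Omega(n)}$ bound at accuracy $1/\mathrm{poly}(n)$. The smoothing radius is then exponentially smaller than the accuracy.

**Remark 4.5.** Theorems 4.2 and 4.4 concern the certificate $\|V_\delta\|\le\epsilon$. They are not lower bounds for the weaker requirement in Definition 2.2. For that requirement, our negative result is Theorem 3.5, which covers procedures that see only $V_\delta$.

## 5. Conclusion

Smoothing the projection Jacobian at the unsmoothed lower-level solution can change the hypergradient by any $C^2$-bounded field, uniformly as $\delta\to0$. In the ranges above, making this field small takes exponentially many queries.

The cause is the mismatch between the solution and the Jacobian. Suppose that $y^*$ is replaced by the solution $y_\delta$ of $y=P_\delta(y-\eta\nabla_yg(x,y))$. When $\|I-\eta\nabla_{yy}^2g\|\le1/2$, the implicit function theorem shows that the same formula gives the gradient of $f(x,y_\delta(x))$. A polynomial guarantee requires a change of field such as this one, a different certificate, or further assumptions.

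# Appendix

## A. Proof of Lemma 2.3

The variance follows from symmetry and $\mathbb E\|\xi\|^2=\delta^2d_2/(d_2+2)$. The density $\varphi(t)$ of a coordinate is proportional to $(1-t^2/\delta^2)_+^{(d_2-1)/2}$. Bernoulli's inequality gives $\varphi\ge\varphi(0)/2$ on $[-s,s]$, so $\max\varphi=\varphi(0)\le1/s$.

By Chebyshev's inequality, $[-2s,2s]$ has mass at least $3/4$. Hence $\varphi(0)\ge3/(16s)$, and $\varphi\ge3/(32s)\ge1/(11s)$ on $[-s,s]$. ∎

## B. Proof of Lemma 3.1

The set $K$ contains $o$ and lies in $\{p:|p_1|\le1,\ p_3\ge0\}$. The projection of $z_\zeta$ onto this larger set is $o$, so $P_K(z_\zeta)=o$.

In this proof, $\xi=(\xi_1,\xi_2,\xi_3)\in\mathbb C\times\mathbb C\times\mathbb R$ denotes one block of the noise. It is rotation invariant, with $\|\xi\|\le\delta$ and $\mathbb E\|\xi\|^2=5s^2$. Put $p=P_K(z_\zeta+\xi)$.

**Step 1: symmetry.** The set $K$ is invariant under complex conjugation and under the rotations

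$$
R_\theta(a_1,a_2,a_3)=(e^{\mathrm i\theta}a_1,\ e^{\mathrm iN\theta}a_2,\ a_3).
$$

Both $P_K$ and $\bar P$ commute with these maps. Conjugation shows that $\bar P(z_\zeta)=\mathbb Ep=(m_1,m_2,m_3)$ has real entries. Differentiating $\bar P(R_\theta z_\zeta)=R_\theta\bar P(z_\zeta)$ at $\theta=0$ gives

$$
2H_\zeta\iota=(\mathrm im_1,\ \mathrm iNm_2,\ 0).
$$

The spectral measure of $H_\zeta$ at $\iota$ is therefore a probability measure on $[0,1]$ with mean $m_1/2$ and variance $v=(Nm_2/2)^2$. In particular, $v\le1/4$. Since $2q\le\phi''\le16q$ on $[0,1]$, Taylor's theorem gives

$$
qv\le\langle\iota,\phi(H_\zeta)\iota\rangle-\phi(m_1/2)\le8qv.\tag{5}
$$

**Step 2: the mean.** The projection inequality $\langle z_\zeta+\xi-p,\,o-p\rangle\le0$ gives

$$
(1-\operatorname{Re}p_1)+\zeta p_3\le\langle\xi,p-o\rangle-\|p-o\|^2\le\|\xi\|^2/4.
$$

Thus $0\le1-m_1\le5s^2/4$. We also have $0\le\phi'\le4$, $(2-q)\phi(1/2)=1$ and $5s^2\le\delta^2\le c_0q$. Together with (5), these imply

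$$
q(v-c_0)\le\beta(\zeta)\le16qv.\tag{6}
$$

In particular, $|\beta(\zeta)|\le4q$.

**Step 3: the variance.** Put $\nu=z_\zeta+\xi-p$. The point $p$ maximizes $\langle\nu,\cdot\rangle$ on $K$, so it is a convex combination of ribbon points that also maximize this functional. On the ribbon, the coefficient of $\tau$ in the functional lies in $[\nu_3-|\nu_2|,\ \nu_3+|\nu_2|]$.

Suppose that $\zeta=2\delta$. Since $I-P_K$ is nonexpansive, $\|\nu-(1,0,-2\delta)\|\le\delta$. Hence $\nu_3+|\nu_2|\le(\sqrt2-2)\delta<0$, and every maximizer has $\tau=0$. This gives $p_2=0$, $v=0$ and $\beta(2\delta)\le0$.

Suppose that $\zeta=0$. On the event $\xi_3>|\xi_2|+2r$, we have $\nu_3>|\nu_2|$ and therefore $p_3=r$. The vector $(\xi_2,\xi_3)\in\mathbb R^3$ has a uniform direction, independent of its length $\varrho$. Thus $\xi_3\ge4\varrho/5$ with probability $1/10$. By Lemma 2.3, $\varrho>s/4$ with probability at least $1/2$. When both events occur, $\xi_3-|\xi_2|\ge\varrho/5>2r$. As $p_3\ge0$ always, we obtain $m_3\ge r/20$.

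The inequality $1-\cos N\theta\le N^2(1-\cos\theta)$ shows that the affine inequality

$$
p_3-\operatorname{Re}p_2\le rN^2(1-\operatorname{Re}p_1)
$$

holds on the ribbon, and hence on $K$. Taking expectations gives $m_3-m_2\le5rN^2s^2/4\le r/80$. Therefore $m_2\ge r/40=s/1600$. Since $N\ge1/(20s)$, we get $v\ge64000^{-2}\ge2c_0$. Now (6) gives $\beta(0)\ge c_0q$. ∎

## C. Proofs of Proposition 3.2 and Theorem 3.3

Take $S=qI$, so that $\nabla^2_{yy}g=I$. Define $Y,c,b:\mathbb R^n\to\mathbb R^{5m}$ blockwise by

$$
Y_j=R_{\theta_j}o,\qquad c_j=w_jR_{\theta_j}\iota,\qquad b_j=\big((2-q)e^{\mathrm i\theta_j},\ 0,\ -\zeta_j\big).
$$

With $\psi(a)=a/\sqrt{1+\|a\|^2}$, put

$$
f(x,y)=F(x)+\big\langle c(x),\psi(y-Y(x))\big\rangle.
$$

These formulas are local in $x$, which proves the statement about germs.

The map $\psi$ and its first two derivatives are bounded by absolute constants. By the chain rule and $\|a\odot a'\|\le\|a\|\|a'\|$, the first two derivatives of $Y$, $b$ and $qc$ are bounded by $C_B$. Also $\|qc\|\le B$. The instance is therefore $(C_B/q)$-regular.

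We have $qY_j+b_j=R_{\theta_j}z_{\zeta_j}$, whose projection onto $K$ is $Y_j$. By (2), $y^*=Y$, and so $f(x,y^*(x))=F(x)$. Since $\psi(0)=0$ and $D\psi(0)=I$, at this point

$$
\nabla_yf=c,\qquad\nabla_xf=\nabla F-\sum_jw_j\nabla\theta_j.
$$

The $j$th block of $DP_\delta(z^*)$ is $R_{\theta_j}H_{\zeta_j}R_{\theta_j}^{-1}$. Its contribution to the last term of (2) is

$$
w_j(2-q)\langle\iota,\phi(H_{\zeta_j})\iota\rangle\nabla\theta_j-w_j\big\langle(0,0,1),\phi(H_{\zeta_j})\iota\big\rangle\nabla\zeta_j.
$$

Conjugation commutes with $H_{\zeta_j}$, fixes $(0,0,1)$ and sends $\iota$ to $-\iota$. The second inner product is therefore zero, and (4) follows.

For Theorem 3.3, take $m=n$, $\theta(x)=x$, $\zeta=0$ and $w=U/\beta(0)$. Lemma 3.1 bounds $qw$ and its first two derivatives by $B/c_0$. ∎

## D. Proof of Theorem 3.5

Apply Proposition 3.2 with $m=1$, $\theta(x)=x_1-F(x)$, $\zeta=0$ and $w=1/\beta(0)$. Then $V_\delta=\nabla F+\nabla\theta=\mathbf e_1$, which is (1).

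Write $\iota_\theta=R_\theta\iota$. For any $H\in\partial_\delta P_K(z^*)$, equation (2) gives

$$
\mathcal G(x,H)=\mathbf e_1+(1-\alpha)(\nabla F-\mathbf e_1),\qquad\alpha=\frac{(2-q)\langle\iota_\theta,\phi(H)\iota_\theta\rangle-1}{\beta(0)}.
$$

Suppose that this vector has norm at most $\epsilon\le1/2$. Since $\|\nabla F-\mathbf e_1\|\le2$, we have $|1-\alpha|\ge1/4$. Its last $n-1$ coordinates then give (3).

The identity $P_K(R_\theta z_0)=R_\theta o$ and Lipschitz continuity show that $P_K$ has directional derivative $\iota_\theta/2$ at $z^*$ in direction $\iota_\theta$. By the mean value theorem for Clarke Jacobians, some $H$ in the Clarke Jacobian at $z^*$ satisfies $H\iota_\theta=\iota_\theta/2$. For this $H$, we have $\alpha=0$ and $\mathcal G(x,H)=\nabla F(x)$. This proves (2).

Finally, take $F(x)=\sin(x_2-a)$ with $a$ uniform on $[0,2\pi]$. An output computed from $V_\delta$ is independent of $a$. For $\epsilon\le1/4$, it satisfies $|\cos(x_2-a)|\le4\epsilon$ with probability $\frac2\pi\arcsin(4\epsilon)\le4\epsilon$. For larger $\epsilon$, the probability bound is trivial. ∎

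## E. Proof of Lemma 4.1

**Step 1: vertices.** Put $M=\lceil L^{n/6}\rceil$ and $\rho=1/(100L)$. Draw $M+1$ independent uniform points from the unit ball. The part of the ball within $1/L$ of a four-dimensional subspace is covered by $(3L)^4$ balls of radius $2/L$. The probability that some point is within $1/L$ of the span of four others is thus at most

$$
(M+1)^5(3L)^4(2/L)^n\le3^9(2L^{-1/30})^n<1.
$$

Fix a set of vertices for which this does not happen, and reveal it to the algorithm. Whenever at most five coefficients $\lambda_a$ are nonzero,

$$
\Big\|\sum_a\lambda_aa\Big\|\ge100\rho\max_a|\lambda_a|.\tag{7}
$$

Fix one vertex $a_0$, and order the others uniformly at random as $a_1,\dots,a_M$. Let $\gamma(j)=a_j$, interpolate linearly, and extend $\gamma$ by constants outside $[0,M]$. This path is $2$-Lipschitz.

Let $t,t'\in[0,M]$ with $|t-t'|\ge2$. A vertex of weight at least $1/2$ in $\gamma(t)$ does not occur in $\gamma(t')$. Hence (7) gives

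$$
\|\gamma(t)-\gamma(t')\|\ge50\rho,\qquad \operatorname{dist}\big(\gamma(t),[a_0,\gamma(t')]\big)\ge50\rho\ \text{ if also }t\ge1.\tag{8}
$$

**Step 2: the map.** Let $d(x)$ be the distance from $x$ to the path. For $d(x)\le2\rho$, define

$$
\omega_x(t)=(3\rho-\|x-\gamma(t)\|)_+,\qquad\tau(x)=\frac{\int_0^Mt\,\omega_x(t)\,dt}{\int_0^M\omega_x(t)\,dt}.
$$

The denominator is at least $\rho^2/4$. By (8), the parameters $t\in[0,M]$ with $\|x-\gamma(t)\|\le4\rho$ lie in an interval of length less than $2$. Thus $\tau(x)$ is within $2$ of the parameter of a nearest path point. It also follows that

$$
|\tau(x)-\tau(x')|\le16\rho^{-2}\|x-x'\|
$$

whenever both values are defined and $\|x-x'\|\le\rho$.

Let $\sigma$ decrease linearly from $4$ to $-4$ on $[\rho/2,\rho]$. Let $\mu$ increase linearly from $0$ to $1$ on $[\rho,2\rho]$. Extend both by constants. For $d(x)\le2\rho$, put

$$
T_0(x)=\big(1-\mu(d(x))\big)\,\gamma\big(\tau(x)+\sigma(d(x))\big)+\mu(d(x))\,a_0,
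$$

and put $T_0(x)=a_0$ elsewhere. The definitions agree at $d(x)=2\rho$. Thus $T_0$ is $O(L^2)$-Lipschitz and takes values in the unit ball.

We claim that

$$
\|x-T_0(x)\|<\rho/2\quad\Longrightarrow\quad d(x)<\rho/2\ \text{ and }\ \tau(x)>M-4.\tag{9}
$$

Assume the left side, and let $\gamma(t)$, $t\in[0,M]$, be a nearest path point. If $T_0(x)$ is off the path, then $\rho<d(x)<2\rho$ and $\tau(x)>4$. The second bound in (8), with $t'=\tau(x)-4$, gives $\|x-T_0(x)\|\ge48\rho$, a contradiction. So $T_0(x)$ is on the path. This forces $d(x)<\rho/2$ and $T_0(x)=\gamma(\tau(x)+4)$. If $\tau(x)\le M-4$, the first bound in (8) gives $\|x-T_0(x)\|\ge49\rho$. This proves (9).

Convolve $T_0$ with a product of smooth probability densities of width $h=1/(CL^3\sqrt n)$, and call the result $T$. Then

$$
\|T-T_0\|\le\rho/4,\qquad\|DT\|=O(L^2),\qquad\|D^2T\|=O(L^2\sqrt n/h)=O(nL^5).
$$

The map $W(x)=x-T(x)$ has the stated bounds. Moreover, $\|W(x)\|\le L^{-2}$ implies the left side of (9).

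**Step 3: queries.** A *neighbor query* asks for the predecessor or the successor of a vertex. Ten such queries determine the germ of $W$ at any $x$, as follows.

If no segment joining two vertices comes within $4\rho$ of $x$, then $T_0=a_0$ on the $\rho$-ball about $x$. Otherwise, choose a point of such a segment within $4\rho$ of $x$, and let $a_j$ be an endpoint of weight at least $1/2$. This choice does not use the order. By (7), every $t\in[0,M]$ with $\|x-\gamma(t)\|\le4\rho$ satisfies $|t-j|<1$. The five predecessors and five successors of $a_j$ therefore determine $T_0$ on the $\rho$-ball. The index $j$ is not needed, because the formula for $T_0$ is invariant under shifting the parameter.

Apply this simulation to every query and to the output. By (9), a successful output has $j>M-5$. Some neighbor query is then answered "no successor".

Condition on $i$ answers, none of this kind. The revealed edges form at least $M+1-i$ path fragments, counting isolated vertices. Those not containing $a_0$ are in uniformly random order. The next answer is thus "no successor" with probability at most $1/(M-i)$. With $k=10(L^{n/7}+1)$, the success probability is at most $k/(M-k)\le1/10$. ∎

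## F. Proof of Theorem 4.2

Put $L=\min\{\delta,\epsilon\}^{-1/12}\ge Cn$, and take $W$ from Lemma 4.1. We apply Proposition 3.2 with $m=4n$ and $F=\frac12\|x\|^2$. In both cases below, one query to the instance is simulated by one query to $W$. For the lower bound, it suffices to show that $\|V_\delta(x)\|\le\epsilon$ implies $\|W(x)\|\le L^{-2}$.

**Case 1: $\epsilon\le\delta$.** Let $\chi:\mathbb R^n\to[0,1]$ be a fixed smooth function of $\|x\|^2$, equal to $1$ for $\|x\|\le2$ and to $0$ for $\|x\|\ge3$. The field $U=\chi\cdot(L^{-7}W-x)$ and its first two derivatives are bounded by absolute constants. Use the construction of Theorem 3.3 in the first $n$ blocks, and set $\theta_j=\zeta_j=w_j=0$ in the others. Then

$$
V_\delta=\chi L^{-7}W+(1-\chi)x.
$$

For $\|x\|\ge2$, the radial component is at least $L^{-7}>\epsilon$. For $\|x\|\le2$, the bound $\|V_\delta\|\le\epsilon=L^{-12}$ gives $\|W\|\le L^{-5}$.

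**Case 2: $\delta<\epsilon$.** We use the following theorem of Kashin (1977). There is an absolute $\kappa>0$ such that every $\mathbb R^n$ has two orthonormal bases whose vectors $v_1,\dots,v_{2n}$ satisfy

$$
\sum_{j=1}^{2n}|\langle v_j,a\rangle|\ge\kappa\sqrt n\,\|a\|\qquad\text{for all }a\in\mathbb R^n.
$$

Put $W_j=\langle v_j,W\rangle$ and $\Lambda=6/(c_0\kappa)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Index the blocks by $(j,\pm)$ and set

$$
\theta_{j\pm}=\pm\langle v_j,x\rangle,\qquad w_{j\pm}=\frac\Lambda{q\sqrt n},\qquad\zeta_{j\pm}=2\delta\,\chi(\pm L^3W_j).
$$

We have $\|D\theta\|=2$, $\|qw\|=2\Lambda$, $\|D\zeta\|=O(\delta L^6)$ and $\|D^2\zeta\|=O(\delta L^{12})=O(1)$. The instance is therefore $O(1/q)$-regular, and

$$
V_\delta(x)-x=\frac\Lambda{q\sqrt n}\sum_{j=1}^{2n}\big(\beta(\zeta_{j+})-\beta(\zeta_{j-})\big)v_j.
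$$

If $|W_j|\ge L^{-3}$, Lemma 3.1 shows that the $j$th difference has the sign of $W_j$ and magnitude at least $c_0q$. Its magnitude is always at most $8q$. Its product with $W_j$ is thus at least $q(c_0|W_j|-9L^{-3})$. When $\|W\|>L^{-2}$, summing and using $L\ge Cn$ gives

$$
\langle V_\delta-x,W\rangle\ge\Lambda\big(c_0\kappa\|W\|-18\sqrt nL^{-3}\big)\ge3\|W\|.
$$

Since $\|W-x\|\le1$, we also have $\langle x,W\rangle\ge-\|W\|$. Hence $\|V_\delta\|\ge2>\epsilon$, as required.

**Existence and the upper bound.** Consider any instance in the class. The map $y^*$ is $O(1/q)$-Lipschitz, and $x=\nabla_xf+(Dy^*)^\top\nabla_yf$ almost everywhere. By continuity, $\|V_\delta(x)-x\|\le R=O(q^{-2})$ everywhere. Brouwer's theorem, applied to $x-V_\delta(x)$, gives a zero of $V_\delta$ in the ball of radius $R$.

The Jacobian $DP_\delta$ is $O(d_2/\delta)$-Lipschitz (Shi et al., 2024, Proposition 3.7). Hence $V_\delta$ is $O(nq^{-3}\delta^{-1})$-Lipschitz. A net of the ball with $(Cnq^{-5}\delta^{-1}\epsilon^{-1})^n$ points therefore contains a solution. By (3) and $Cn\le(\delta\epsilon)^{-1/12}$, this number is $(\delta\epsilon)^{-O(n)}$. Two queries evaluate $V_\delta$ at a net point, since $y^*(x)=P_{\mathcal Y}(-\nabla_yg(x,0))$. ∎

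## G. Proof of Theorem 4.4

Repeated folding is familiar from Nesterov's nonsmooth Chebyshev–Rosenbrock function (Gürbüzbalaban and Overton, 2012) and from Telgarsky (2016). Stationarity conditions that carry out backpropagation appear in Fearnley et al. (2023). We combine these devices with a small rotational field created by smoothing.

### G.1. The instance

Let $k\ge2$ be the largest integer with $2^{-k}\ge2400k\delta$. Put

$$
\ell=2^{-k},\qquad d_1=n(2k+1),\qquad d_2=n(4k+8),\qquad\lambda=\frac s{16\ell}.
$$

Then $k=\Theta(\log(1/\delta))$ and $\ell\le9600k\delta$, so $1/(Ck\sqrt{d_2})\le\lambda\le1/16$.

Take $W$ from Lemma 4.1 with $L=\epsilon^{-1/12}\ge Cd_2$. For $t\in\mathbb R^n$, define

$$
w(t)=L^{-7}\chi(t)W(2000t),\qquad\Pi(t)=\tfrac12(\|t\|-\tfrac14)_+^2.
$$

Here $\chi$ is a smooth radial cutoff with values in $[0,1]$, equal to $1$ for $\|t\|\le3/8$ and to $0$ for $\|t\|\ge1/2$. We have $\|w\|\le1$ and $\|Dw\|,\|D^2w\|=O(1)$.

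The lower-level variables come in pairs, and $S$ acts on each pair by $(y_1,y_2)\mapsto(y_2,y_1)/2$. We specify $b$ and a function $\tilde f$, and take $f=\tilde f/\sqrt{d_2}$. The function $\tilde f$ is $\Pi(t)$ plus the terms listed below.

For each $i\le n$, the upper-level variables are $t_i,u_1,\dots,u_k,v_1,\dots,v_k$. We suppress the index $i$ on $u$ and $v$, and put $u_0=t_i$ and $v_0=t_i-\ell$.

- **Folding pairs.** For $0\le j<k$, include a pair with
$$
b=\Big(u_j,\ \tfrac14(u_{j+1}-u_j-2^{-j-1})\Big)
$$
and the term $8y_2-2y_1-4b_2$. Include the same pairs for $v$.
- **Driving pairs.** For $\sigma,\sigma'\in\{\pm1\}$, include a pair with
$$
b=\big(-s/8+\sigma\lambda u_k,\ -s/8+\sigma'\lambda v_k\big)
$$
and the term $w_i(t)\,\sigma\sigma'(\sin y_1-\sin y_2)$.

The map $b$ is affine and independent of $W$ and $\epsilon$. Each row and column of $Db$ has $O(1)$ nonzero entries, of size at most $1$, so $\|Db\|=O(1)$. The eigenvalues of $\nabla_{yy}^2g=2(I-S)$ are $1$ and $3$. Also $\|\nabla_y\tilde f\|\le8\sqrt{d_2}$, and $\nabla\tilde f$ is $O(\sqrt n)$-Lipschitz. The instance is thus $O(1)$-regular. One query to it is simulated by one query to $W$.

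At $y^*$, a folding term equals $8(z_2)_+-4z_2=4|z_2|\ge0$. The driving terms are bounded, so $F$ is bounded below.

### G.2. Contributions of the pairs

Put $V=\sqrt{d_2}\,V_\delta$. Let $h$ be the distribution function of one noise coordinate. For the orthant, $DP_\delta(z)=\operatorname{diag}(h(z_a))$. By (2), $V=\nabla_x\tilde f+Db^\top p$, where on each pair

$$
p_1=h_1(c_1+p_2/2),\qquad p_2=h_2(c_2+p_1/2),\qquad h_a=h(z_a),\quad c=\nabla_y\tilde f.
$$

**A folding pair.** Here $c=(-2,8)$. Put $\pi_j=p_2/4-1$ and $J_j=1-2h_1\in[-1,1]$. Then $p_1=2h_1\pi_j$ and

$$
\pi_j(1-h_1h_2/4)=2h_2-1.\tag{10}
$$

Including the explicit derivative of its term, the pair contributes $\pi_j$ to the $u_{j+1}$-coordinate of $V$ and $-J_j\pi_j$ to the $u_j$-coordinate.

**The driving pairs.** Let $\Phi$ and $\Phi'$ be their total contributions to the $u_k$- and $v_k$-coordinates. On each pair $\|p\|_\infty\le2\|c\|_\infty$, so always

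$$
|\Phi|,|\Phi'|\le8\lambda|w_i|\le1/2.\tag{11}
$$

Suppose that $|u_k|,|v_k|\le2\ell$. Then $b\in[-s/4,0]^2$ on each driving pair, so $y^*=0$ and $z=b$ there. By Lemma 2.3, $h_1,h_2\in[1/4,1/2]$. Solving for $p$ gives

$$
p=w_i\sigma\sigma'\big(G(h_1,h_2),\,-G(h_2,h_1)\big),\qquad G(a,a')=\frac{a(1-a'/2)}{1-aa'/4}.
$$

On $[1/4,1/2]^2$,

$$
-\partial_2G(a,a')=\frac{a(2-a)}{4(1-aa'/4)^2}\in\Big[\frac1{10},\frac14\Big].
$$

Now $\Phi=\lambda w_i\sum_{\sigma,\sigma'}\sigma'G(h_1,h_2)$. By Lemma 2.3, changing $\sigma'$ from $-1$ to $1$ changes $h_2$ by $v_k/(8\ell)$ times a number in $[1/11,1]$. The same argument applies to $\Phi'$. The mean value theorem yields

$$
\Phi=-\lambda w_iA\,\frac{v_k}\ell,\qquad\Phi'=\lambda w_iA'\,\frac{u_k}\ell,\qquad A,A'\in\Big[\frac1{440},\frac1{16}\Big].\tag{12}
$$

### G.3. Approximate zeros

Suppose that $\|V_\delta\|\le\epsilon$, and put $\epsilon'=\sqrt{d_2}\,\epsilon$. Note that $k\epsilon'<1/2$.

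The $u$-coordinates of $V$ are $\pi_{j-1}-J_j\pi_j$ for $1\le j<k$, and $\pi_{k-1}+\Phi$. Backward substitution and (11) give

$$
|\pi_j|<1\ \text{ for all }j,\qquad|-J_0\pi_0-J\Phi|\le k\epsilon',\qquad J:=\prod_{j<k}J_j.\tag{13}
$$

The same holds for $v$, with a product $J'$.

By (10), $0<h_2<1$ on each folding pair. Hence $|z_2|<\delta$ and $|z_1-u_j|\le\delta/2$. Since $4z_2=u_{j+1}-u_j-2^{-j-1}+2(z_1)_+$, we get

$$
\big|u_{j+1}-(2^{-j-1}-|u_j|)\big|\le5\delta.
$$

Define the exact folds by $\bar u_0=u_0$ and $\bar u_{j+1}=2^{-j-1}-|\bar u_j|$, and define $\bar v_j$ likewise. Then $|u_j-\bar u_j|$ and $|v_j-\bar v_j|$ are at most $5k\delta$.

Assume first that $\|t\|\le1/2$, so that $|u_0|,|v_0|\le1$. Induction on $k\ge2$ gives

$$
\bar u_k=\Delta(t_i),\qquad\bar v_k=\Delta(t_i-\ell),\qquad\Delta(a)=\operatorname{dist}(a,4\ell\mathbb Z)-\ell.
$$

These two triangle waves satisfy $|\bar u_k|+|\bar v_k|=\ell$. Their slopes in $t_i$ are $-\operatorname{sign}\bar v_k$ and $\operatorname{sign}\bar u_k$, respectively, wherever the sign is nonzero. In particular, $|u_k|,|v_k|\le2\ell$, so (12) applies.

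The identity $2^{-j-1}-|\bar u_{j+1}|=\min\{|\bar u_j|,\,2^{-j}-|\bar u_j|\}$ implies

$$
|\bar u_j|\ge\ell-|\bar u_k|=|\bar v_k|\qquad(j<k).
$$

Put $E=7k\delta$. If $|\bar v_k|\ge E$, then each $z_1$ in the $u$-chain has magnitude at least $\delta$ and the sign of $\bar u_j$. Thus $J_j=-\operatorname{sign}\bar u_j$, and $J$ equals the slope $-\operatorname{sign}\bar v_k$. If $|\bar v_k|<E$, then $|Jv_k|\le2E$. These two cases, and their counterparts for $v$, give

$$
-Jv_k\ge|\bar v_k|-3E,\qquad J'u_k\ge|\bar u_k|-3E.
$$

Combining this with (12) and $E/\ell\le7/2400$, we obtain

$$
J\Phi+J'\Phi'=\lambda\alpha_iw_i,\qquad\frac1{880}\le\frac1{440}-\frac{6E}{16\ell}\le\alpha_i\le\frac14.
$$

All driving variables are zero, so the derivative of $w$ contributes nothing to $V$.

If instead $\|t\|>1/2$, then $w$, $Dw$, $\Phi$ and $\Phi'$ vanish, and we set $\alpha_i=1/4$. In either case, (13) and the $t$-coordinates of $V$ give

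$$
\|\nabla\Pi(t)+\lambda\,\alpha\odot w(t)\|\le3k\sqrt n\,\epsilon'\le\frac{\lambda L^{-9}}{880}.\tag{14}
$$

The last inequality holds because $k\sqrt{nd_2}/\lambda=O(d_2^3)$, $\epsilon=L^{-12}$ and $L\ge Cd_2$.

For $\|t\|\ge1/4$, the bound $\|W(x)-x\|\le1$ gives

$$
\big\langle\alpha\odot W(2000t),\,t/\|t\|\big\rangle\ge\frac{500}{880}-\frac14\ge\frac14.
$$

The vector in (14) would then have radial component at least $(\|t\|-\frac14)+\lambda L^{-7}\chi(t)/4\ge\lambda L^{-7}/4$, a contradiction. Hence $\|t\|<1/4$, and (14) gives $\|W(2000t)\|\le L^{-2}$. Lemma 4.1 now yields the lower bound $L^{n/7}=\epsilon^{-n/84}$.

### G.4. An exact zero

By Brouwer's theorem, there is $t$ with $\|2000t\|\le1$ and $W(2000t)=0$. Take $u=\bar u$ and $v=\bar v$.

On a folding pair of the $u$-chain, the lower-level solution is $((u_j)_+,0)$, with $z_2=0$. Thus $h_2=1/2$, and $\pi_j=0$ by (10). The same holds for the $v$-chain. The driving variables vanish, as do $w(t)$ and $\nabla\Pi(t)$. Every contribution to $V$ is zero, so $V_\delta=0$ at this point. ∎
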